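# Learning Boolean Combinations of Shuffle Ideals with Membership, Contrastive and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise testable language is a Boolean combination of tests of the form "$u$ is a scattered subword of the input". This paper classifies such combinations by the cost of learning them with queries. The alphabet is fixed and has at least two letters, the learner knows a bound on the size of the target, and repeated and constant tests are allowed.

For a fixed Boolean function that depends on at least five variables, polynomially many membership queries suffice if the function is a parity or its negation. Otherwise exponentially many are necessary. Parities of $m$ tests of length at most $n$ are learnable with $n^{O(\log m)}$ membership queries, and this is optimal for $m$ up to a small power of $n$.

For formulas of size $N$ over any fixed finite set of connectives, the query complexity is polynomial, $N^{\Theta(\log N)}$, or $2^{\Theta(N)}$. Contrastive queries under the edit or shortlex distance leave this trichotomy unchanged. When equivalence queries are added, unions, intersections and parities of tests are learnable in polynomial time. Every other set of connectives is at least as hard as learning DNF, and so is the intersection of just two shuffle ideals.

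## 1 Introduction

Regular languages are efficiently learnable from membership and equivalence queries [1]. Equivalence queries are often hard to implement, so one would like to know which languages can be learned without them.

Mousawi, San Pietro and Zilles [14] studied this question for *shuffle ideals*, the finite unions of languages $SI(u)=\{w\mid u\text{ is a scattered subword of }w\}$. They showed that unions of two such languages are learnable with polynomially many membership queries, while unions of three are not. They also obtained positive results with *contrastive queries*, whose answer includes a closest word of the opposite label. Their long-term target is the class of piecewise testable languages [17], the Boolean closure of the shuffle ideals, and they propose special Boolean combinations as the next step.

We determine how far this programme can go. The exceptional operation turns out to be parity: a symmetric difference of any fixed number of languages $SI(u)$ is learnable with polynomially many membership queries, whatever the lengths of the words $u$ (Theorem 1). Among Boolean functions that depend on at least five variables, only parities and their negations have this property (Theorem 2).

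When the number of words grows, parities cost quasi-polynomially many queries, and we prove a matching lower bound (Theorem 3). It rests on a word-combinatoric lemma: there is a random pair of distinct words whose leftmost embeddings into *any* fixed word end at the same position, except with polynomially small probability. We then classify all finite sets of connectives, first for contrastive queries (Theorem 4) and then with equivalence queries (Theorem 5). Theorems 1–4 are unconditional. The negative part of Theorem 5 is a reduction from learning DNF.

Single languages $SI(u)$ and their unions were studied with queries by Matsumoto and Shinohara [13], and single ones with random examples in [3]. Fortin et al. [12] showed that conjunctions of related temporal patterns cannot always be characterized by polynomially many examples.

Our classification by connectives follows the pattern of Dalmau's theorem for propositional formulas [10]; see also [18]. There, disjunctions, conjunctions and parities are all easy with membership queries, whereas over words they behave differently. The bound $n^{\Theta(\log m)}$ is known for sparse polynomials on the Boolean cube [9,16], and our upper bound adapts the halving idea used there. The lower bound needs a different argument, since a query word need not respect an encoding of the cube. Finally, a Boolean combination of a constant number of monotone DNF formulas is efficiently learnable with membership and equivalence queries [8]. By Theorem 5, the analogue for words would imply efficient learning of DNF.

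## 2 Preliminaries

We fix a finite alphabet $\Sigma$ containing two distinct letters $a,b$. Implicit constants may depend on $\Sigma$, and logarithms are to base 2. The *projection* of a word is obtained by deleting all letters other than $a$ and $b$.

### 2.1 Boolean Combinations of Shuffle Ideals

Write $u\sqsubseteq w$ if $u$ is a scattered subword of $w$. We then say that $w$ *contains* $u$, and otherwise that $w$ *avoids* $u$. For a finite set $U$ of *generators*, let $SI(U)=\bigcup_{u\in U}SI(u)$. We allow $U=\emptyset$ and the generator $\varepsilon$.

A *test* is a language $SI(u)$ or the empty language. We study three kinds of classes.

- For a Boolean function $f$, the class $\mathcal L_f(n)$ consists of all languages $f(L_1,\dots,L_m)$, where the $L_i$ are tests, not necessarily distinct, with generators of length at most $n$.
- For a finite set $B$ of Boolean functions, $\mathcal F_B(N)$ consists of the languages defined by formulas of size at most $N$ with connectives in $B$ and tests as leaves. The size is the number of nodes plus the total length of the generators.
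- The *parity* $P_U$ is the set of words containing an odd number of members of $U$. The class $\mathcal P(m,n)$ consists of all $P_U$ with $U\subseteq\Sigma^{\le n}$ and $|U|\le m$.

A Boolean function is *affine* if it is a parity of some of its variables or the negation of one. A *minor* of $f$ is obtained by identifying variables and substituting constants.

Every non-affine function has a non-affine binary restriction. To find one, take a minimal monomial of degree at least 2 in its polynomial over $\mathrm{GF}(2)$. Set the variables outside the monomial to 0, and all but two of those inside to 1.

Let $v=v_1\cdots v_k$ be non-empty. By considering leftmost embeddings, a word avoids $v$ iff it has the form

$$w_1e_1w_2\cdots e_{k-1}w_k,\qquad w_i\in(\Sigma\setminus\{v_i\})^*,\quad e_i\in\{\varepsilon,v_i\}.\tag{1}$$

Let $c_e$ list each letter other than $e$ once. As in [14, Lemma 3], the word

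$$s_v(n)=c_{v_1}^n\,v_1\,c_{v_2}^n\cdots v_{k-1}\,c_{v_k}^n$$

avoids $v$ and contains every word of length at most $n$ that avoids $v$.

### 2.2 Query Learning – Definitions and Preliminary Results

A *membership query* returns the label of a word $w$. A *contrastive query* w.r.t. a distance $d$ also returns a $d$-closest word $w'$ of the opposite label, if there is one. The oracle breaks ties. An *equivalence query* proposes a hypothesis and receives either confirmation or a counterexample. Hypotheses may use any representation that can be evaluated in polynomial time.

We consider two distances from [14]. The first is the edit distance $d_e$. The second is the shortlex distance $d_{\rm slex}$, which equals the length difference for words of different lengths. For words of the same length $\ell$, it is the difference of their lexicographic ranks divided by $|\Sigma|^\ell$.

Learners are deterministic and know the class, including its size bound. Without such a bound, even unions of at most two tests are not learnable from membership queries or these contrastive queries [14, Theorems 4 and 7]. We count queries as a function of the size bound. Unlike [14], we do not let the lengths of contrastive examples enter the bound, since the learner can inflate them. With equivalence queries, the running time may also depend polynomially on the length of the longest counterexample.

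**Proposition 1.** *For every $B$, the class $\mathcal F_B(N)$ is learnable with $2^{O(N)}$ membership queries.*

*Proof.* Suppose two formulas disagree on $w$. Keep one embedding of each of their generators that $w$ contains, and delete the other letters. The formulas still disagree, so it suffices to query all words of length at most $2N$. ∎

## 3 Learning Boolean Combinations from Membership Queries

We begin with parities. For $\Gamma\subseteq\Sigma$, call $H\subseteq\Gamma^*$ *$m$-hitting* if $H\cap P_U\ne\emptyset$ for every non-empty $U\subseteq\Gamma^{\le n}$ with $|U|\le m$. Equivalently, the tests for any $m$ or fewer distinct words of $\Gamma^{\le n}$ are linearly independent over $\mathrm{GF}(2)$ as functions on $H$.

**Lemma 1.** *Let $\gamma=2\log(2n+2)$. For $|\Gamma|=q$, there is an explicit $m$-hitting set $H_q(m)$ of size at most $m^{q\gamma}$.*

*Proof.* We use induction on $q$. For $q=0$ take $\{\varepsilon\}$. For $m=1$ take one word containing all of $\Gamma^{\le n}$.

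Otherwise fix $e\in\Gamma$, and let $\top$ be a word over $\Gamma\setminus\{e\}$ containing all words of length at most $n$ over that alphabet. The set $H_q(m)$ consists of all words $w_0ew_1\cdots ew_k$, with $0\le k\le n$, obtained as follows. Choose $t\ge0$ integers $s_1,\dots,s_t\ge2$ with product at most $m$, and distinct indices $i_1,\dots,i_t$. Take $w_{i_j}\in H_{q-1}(s_j)$, and let every other $w_i$ be $\top$.

There are at most $m^2$ sequences $(s_j)$, by induction and the inequality $1+\sum_{s\ge2}(m/s)^2\le m^2$. Since $t\le\log m$,

$$|H_q(m)|\le(n+1)\cdot m^2\cdot(n+1)^{\log m}\cdot m^{(q-1)\gamma}\le m^{q\gamma}.$$

Now let $U$ be given. Let $k$ be the least number of occurrences of $e$ in a member of $U$, and let $U_0$ be the set of members attaining it. A word with exactly $k$ occurrences of $e$ contains no member of $U\setminus U_0$. It contains $u_0eu_1\cdots eu_k\in U_0$ iff $u_i\sqsubseteq w_i$ for all $i$.

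While $|U_{j-1}|\ge2$, choose an index $i_j$ at which the members of $U_{j-1}$ take $s_j\ge2$ different values. Let $U_j$ consist of those with a least frequent value. This process ends with a single word, and $\prod_j s_j\le m$.

By linear independence, there is a set $G_j\subseteq H_{q-1}(s_j)$ in which an odd number of words contain the chosen value, and an even number contain each of the other $s_j-1$ values. Sum the indicator of $P_U$, modulo 2, over all words with $w_{i_j}\in G_j$ and $\top$ elsewhere. A generator $u\in U_0$ contributes

$$\prod_j\bigl|\{w\in G_j\mid u_{i_j}\sqsubseteq w\}\bigr|.$$

If $u$ was discarded in step $j$, then the $j$th factor is even. For the surviving generator, all factors are odd. Hence the sum is odd, and $H_q(m)$ meets $P_U$. ∎

Since $P_U\mathbin\triangle P_V=P_{U\triangle V}$, a $2m$-hitting set distinguishes any two members of $\mathcal P(m,n)$.

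**Theorem 1.** *The class $\mathcal P(m,n)$ is learnable with at most $(2n+2)^{2|\Sigma|\log(2m)}$ non-adaptive membership queries.*

To show that other functions behave differently, we need a hard family for intersection alongside the known one for union. For $k\ge3$, let $V_k=abbaab\,\{ab,ba\}^{k-3}$. Each of these $2^{k-3}$ words has $k$ occurrences of both letters, has the factors $aa$ and $bb$, and has no run longer than 2. Put

$$u_a=(a^4b)^{k-1}a^4,\qquad u_b=(b^4a)^{k-1}b^4,$$

$$K_\vee=SI(a^{k+1})\cup SI(b^{k+1}),\qquad K_\wedge=SI(u_a)\cap SI(u_b).$$

**Lemma 2.** *As $v$ ranges over $V_k$:*

1. *the sets $SI(v)\setminus K_\vee$ are pairwise disjoint, and the set for $v$ contains $v$;*
2. *the sets $K_\wedge\setminus SI(v)$ are pairwise disjoint, and the set for $v$ contains $s_v(4)$.*

*Proof.* The first statement is from [14, Theorem 5]: the set consists of the words with projection $v$.

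For the second, $s_v(4)$ avoids $v$ and contains $u_a$ and $u_b$ by construction. We show that any $w\in K_\wedge\setminus SI(v)$ determines $v$. Replace $w$ by its projection and factor it as in (1). When $v_i\ne v_{i+1}$, absorb $e_i$ into $w_{i+1}$. Call the $w_i$ *slots* and the remaining $e_i$ *separators*. There are $k$ slots over $a$, corresponding to the letters $b$ of $v$, and $k$ slots over $b$.

Removing the $a$-slots leaves $k+1$ *stretches*. Each has at most one letter $a$, because $v$ has no run longer than 2. Fix an embedding of $u_a$. Say that a block $a^4$ *meets* an $a$-slot if it uses a letter of that slot, or letters on both sides of it.

Every block meets an $a$-slot, since it cannot fit into one stretch. No two blocks meet the same slot, since a letter $b$ lies between them. As there are $k$ blocks and $k$ slots, each block meets exactly one. A block therefore uses at most two letters outside its slot.

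It follows that every $a$-slot has length at least 2, and that consecutive $a$-slots have a letter $b$ between them. The symmetric statements hold for $b$-slots. Thus the slots are exactly the maximal runs of $w$ of length at least 2, and their letters determine $v$. ∎

The next lemma, proven in the appendix, shows that three obstructions account for all large non-affine functions.

**Lemma 3.** *Suppose that none of $x_1\vee x_2\vee x_3$, $\;x_1\wedge x_2\wedge x_3$ and $x_1\wedge\neg x_2$ is a minor of $f$ or of $\neg f$. Then $f$ is affine or depends on at most four variables.*

**Theorem 2.** *Let $f$ be a fixed Boolean function that depends on at least five variables. If $f$ is affine, then $\mathcal L_f(n)$ is learnable with $n^{O(1)}$ membership queries. Otherwise its membership query complexity is $2^{\Theta(n)}$.*

*Proof.* Complementing a parity amounts to adding or removing the generator $\varepsilon$. So Theorem 1 and Proposition 1 give the upper bounds.

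Negating $f$ does not affect the query complexity, and passing to a minor gives a subclass. By Lemma 3, it suffices to consider the following three cases, where $v$ ranges over $V_k$.

| Function | Base language | Alternative for $v$ |
|---|---|---|
| $x_1\vee x_2\vee x_3$ | $K_\vee$ | $K_\vee\cup SI(v)$ |
| $x_1\wedge x_2\wedge x_3$ | $K_\wedge$ | $K_\wedge\cap SI(v)$ |
| $x_1\wedge\neg x_2$ | $\emptyset$ | $SI(s_v(4))\setminus SI(v)$ |

By Lemma 2, the alternatives in each row differ from the base language on non-empty, pairwise disjoint sets. Identifying the base language therefore takes at least $2^{k-3}$ queries. All generators have length $O(k)$. ∎

The exponent in Theorem 1 grows with $m$, and we now show that this is unavoidable.

Let $z=ab$ and $y=aab$. Given a word $w$, append $(ab)^\omega$ to its projection. Let *state* 0 be the beginning of this infinite word, and let state $c\ge1$ be the first $b$ after its $c$th run of $a$'s. Put $\xi_c=1$ if the $(c+1)$st run of $a$'s has length 1, and $\xi_c=0$ otherwise. Leftmost embedding moves between states according to

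$$c\cdot z=c+1,\qquad c\cdot y=c+1+\xi_c.\tag{2}$$

For $u\in\{y,z\}^*$, the state $0\cdot u$ determines whether $u\sqsubseteq w$.

**Lemma 4.** *There is a constant $C$ with the following property. For every integer $T\ge2$, there is a distribution on pairs of distinct words $p,p'\in\{y,z\}^*$ with $|p|=|p'|\le T^C$ such that, for every $\xi\in\{0,1\}^{\mathbb N}$ and every state $c$,*

$$\Pr[c\cdot p\ne c\cdot p']\le 11/T.$$

The proof is in the appendix. The two words differ by exchanging two adjacent factors at a random place. Where $\xi$ has a short period, these factors are likely to commute. Where it has none, the difference between the two states behaves like a random walk and is likely to be absorbed at zero.

**Theorem 3.** *There is a constant $\eta>0$ such that, for sufficiently large $n$ and $2\le m\le n^\eta$, the membership query complexity of $\mathcal P(m,n)$ is $n^{\Theta(\log m)}$. The lower bound holds even when all generators of the target have the same length.*

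*Proof.* Let $t=\lfloor\log m\rfloor$ and $T=\lfloor n^{1/(C+1)}\rfloor$. Choose $\eta$ so that $11m\le\sqrt T$. Draw $t$ independent pairs from Lemma 4, and let

$$U=\{p_1,p_1'\}\{p_2,p_2'\}\cdots\{p_t,p_t'\}.$$

This set has $2^t\le m$ words, all of the same length, which is at most $tT^C\le n$. In particular, $P_U\neq\emptyset$.

Fix $w$. The words formed from the first $j-1$ pairs reach at most $2^{j-1}$ states. Suppose $p_j$ and $p_j'$ agree on all of these states. Then exchanging $p_j$ and $p_j'$ pairs up the generators contained in $w$, so $w\notin P_U$. Given the earlier pairs, such agreement fails with probability at most $11m/T$. Therefore

$$\Pr[w\in P_U]\le(11m/T)^t\le T^{-t/2}.\tag{3}$$

A learner that asks fewer than $T^{t/2}=n^{\Omega(\log m)}$ queries on the target $\emptyset$ thus confuses it with some $P_U$. The upper bound is Theorem 1. ∎

## 4 Learning Boolean Combinations from Contrastive Queries

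Contrastive examples do help on the family just constructed. If $U\subseteq\Sigma^\ell$, then $P_U$ and $SI(U)$ agree on $\Sigma^{\le\ell}$. The midpoints-over-gaps learner of [14, Theorem 8] uses only this part of the target, so it applies unchanged.

**Corollary 1.** *Parities of at most $m$ words of a common length at most $n$ are learnable with $O(m^2)$ contrastive queries w.r.t. $d_{\rm slex}$. They need $n^{\Omega(\log m)}$ membership queries in the range of Theorem 3.*

Without the restriction on lengths, this advantage disappears.

**Theorem 4.** *Fix a finite set $B$ of connectives. With membership queries, or with contrastive queries w.r.t. $d_e$ or $d_{\rm slex}$, the query complexity of $\mathcal F_B(N)$ is*

1. *$N^{O(1)}$, if every function in $B$ depends on at most one variable;*
2. *$N^{\Theta(\log N)}$, if all functions in $B$ are affine and one depends on at least two variables;*
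3. *$2^{\Theta(N)}$ otherwise.*

*Proof.* Theorem 1 and Proposition 1 give the upper bounds. It suffices to prove the lower bounds for contrastive queries.

In case 3, some function in $B$ has a non-affine binary restriction. If this restriction is monotone, it is $\vee$ or $\wedge$. If not, it yields negation, and hence $\wedge$. So we may use the base language $K=K_\vee$ or $K=K_\wedge$, with the alternatives from Theorem 2. Let $X$ be the set of words on which some alternative differs from $K$.

In case 2, parities have formulas of linear size. Let the *height* $h(w)$ be the largest $j$ with $(ab)^j\sqsubseteq w$. Take as $K$ the parity of $ab,(ab)^2,\dots,(ab)^{n+1}$, so that $w\in K$ iff $\min(h(w),n+1)$ is odd. The alternatives are $K\mathbin\triangle P_U$, with $U$ drawn as in Theorem 3 for $m=\lfloor n^\eta\rfloor$. Their size is $O(n^2)$.

In this case, let $X$ consist of the words of height less than $n$ whose projection has length at least 3. A word of h at least $n$ contains all members of $U$, whose number is even. Hence $P_U\subseteq X$.

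In both cases the oracle answers according to $K$. For a query $w$ with answer $w'$, let

$$Z=\{w,w'\}\cup\{x\mid d(w,x)<d(w,w')\}.$$

The answer is also valid for every language that agrees with $K$ on $Z$. We show that $|Z\cap X|=O(1)$ or, for $K_\wedge$, that $Z$ rules out only $O(1)$ alternatives. Lemma 2 and (3) then give the lower bounds.

*Edit distance.* We claim that every word $x_1$ at distance one from some $x\in X$ is within distance one of words of both labels.

- For $K_\vee$, the word $x$ is negative. The word $x_1$ still has at least $k$ occurrences of $a$ or of $b$, and adding one more makes it positive.
- For $K_\wedge$, the word $x$ is positive and avoids some $v\in V_k$. Up to exchanging $a$ and $b$, the projection of $x_1$ is a scattered subword of that of $x$ with one $a$ inserted. Delete a separator that comes from a factor $bb$ of $v$, if it is still present. This leaves $k-1$ slots over $a$, with at most two letters $a$ per stretch. The result avoids $u_a$, by the argument of Lemma 2.
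- In case 2, we have $h(x_1)\le n$, and one edit changes the height by exactly one. If the projection is a power of $ab$, delete its last letter. Otherwise, prepend $a$ to an initial $b$, append $b$ to a final $a$, or split a run.

Now let $x\in X$ with $x\ne w$, and let $x_1$ be the first step on a shortest edit path from $x$ to $w$. The claim gives $d_e(w,w')\le d_e(w,x_1)+1=d_e(w,x)$. Hence $Z\cap X\subseteq\{w,w'\}$.

*Shortlex distance.* The words strictly closer to $w$ than $w'$ all have the label of $w$. They form either a union of sets $\Sigma^j$ or a lexicographic interval in $\Sigma^{|w|}$. So they split into *cylinders* $q\Sigma^j$, where $q$ is empty or is a prefix of an endpoint of the interval followed by one letter. Consider such a cylinder that meets $X$.

- For $K_\vee$, we must have $j=0$. Indeed, replacing the last letter of a word in $X$ by a different letter from $\{a,b\}$ changes its label. This leaves at most $2|\Sigma|$ words.
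- In case 2, we must have $j\le2$. Indeed, replacing the last three letters by $bbb$ and by $bab$ gives consecutive heights, both at most $n+1$. This leaves at most $2|\Sigma|^3$ words.
- For $K_\wedge$, the whole cylinder is positive. From $u_b\sqsubseteq qa^j$ and $u_a\sqsubseteq qb^j$ we get $q\in K_\wedge$. If a word of the cylinder avoids $v$, then so does $q$. The words $q$ with the same endpoint and the same last letter form a chain under $\sqsubseteq$. Applying Lemma 2 to its least element shows that each chain accounts for only one $v$. So the cylinders rule out at most $2|\Sigma|$ alternatives. ∎

## 5 Learning Boolean Combinations with Equivalence Queries

Call a class *DNF-hard* if the following holds for each $d\in\{d_e,d_{\rm slex}\}$. Any polynomial-time learner for the class that uses membership, equivalence and contrastive queries w.r.t. $d$ yields a polynomial-time learner for DNF formulas that uses membership and equivalence queries.

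No such learner exists under the following two assumptions. If one-way functions exist, membership queries do not help in predicting DNF formulas [4]. If local pseudorandom generators with polynomial stretch exist, DNF formulas are not efficiently PAC-learnable [11]. An exact learner would give a PAC-learner with membership queries [2], contradicting these two statements.

Below, constants and single variables count as both disjunctions and conjunctions.

**Theorem 5.**

1. *Fix a finite set $B$ of connectives. If its functions are all disjunctions, all conjunctions, or all affine, then $\mathcal F_B(N)$ is learnable in polynomial time from membership and equivalence queries. Otherwise it is DNF-hard.*
2. *Fix $f$, and consider the languages $f(SI(U_1),\dots,SI(U_m))$, measured by total generator length. They are learnable in polynomial time from membership and equivalence queries if $f$ or $\neg f$ is a disjunction. Otherwise they are DNF-hard.*

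*Proof.* *Positive cases.* Unions of tests, and hence their complements, are covered by [13] and [14, Theorem 6]. A parity of size $N$ has a multiplicity automaton of dimension $O(N)$ over $\mathrm{GF}(2)$. Such automata are learnable in polynomial time [5].

It remains to treat $L=\bigcap_{u\in U}SI(u)$. One query containing all of $\Sigma^{\le N}$ detects the empty target, and we may assume that $U$ is an antichain. The learner proposes the intersection for the generators found so far. A counterexample $w$ then contains all of these, but lies outside $L$.

For $v=v_1\cdots v_j\sqsubseteq w$, let $w_v$ be the suffix of $w$ after the leftmost embedding of $v$, and put

$$t(v)=c_{v_1}^Nv_1\cdots c_{v_j}^Nv_j\,w_v.$$

Start with $v=\varepsilon$ and maintain $t(v)\notin L$. Some generator is avoided by $t(v)$. Let $e$ be the letter its leftmost embedding is waiting for at the start of $w_v$. If $e$ occurs in $w_v$, then $t(ve)\notin L$. Otherwise $s_{ve}(N)\notin L$. By trying all letters at each step, we find in at most $|w|+1$ steps a word $v\not\sqsubseteq w$ with $s_v(N)\notin L$.

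Now $s_v(N)\notin L$ holds iff $v$ is a scattered subword of a generator. Inserting letters into $v$ for as long as this condition persists therefore produces a generator. It is new, because $w$ avoids it.

*Two hard classes.* Let $\varphi$ be a DNF formula over $n$ variables. For $x\in\mathbb N^{2n+6}$, write

$$\langle x\rangle=a^{x_1}ba^{x_2}\cdots ba^{x_{2n+6}}.$$

Call the first three and last three coordinates *outer*. The other $2n$ coordinates stand for the literals. Let $\tau=(1,1,0,\dots,0,1,1)$, and encode a set of literals with indicator vector $\chi$ by $\langle\tau+\chi\rangle$.

The encoding of an assignment has $\alpha=n+4$ letters $a$ and $\beta=2n+5$ letters $b$. It begins with $ababb$ and ends with $bbaba$. A *code word* is a word whose projection encodes an assignment.

Let $U=\{a^\alpha,b^{\beta+1}\}$, and let $V$ consist of:

- the words $a^{\alpha+1}$ and $b^{\beta+1}$;
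- the words $\langle\tau+x\rangle$, where $x$ is an outer unit vector, or has sum 2 and is supported on the two literals of one variable;
- the encodings of the terms of $\varphi$.

Consider $L_\cap=SI(U)\cap SI(V)$ and $L_\setminus=SI(U)\setminus SI(V)$. Call a word *large* if it has more than $\alpha$ letters $a$ or more than $\beta$ letters $b$. Call it *defective* if it has exactly $\alpha$ letters $a$, has at most $\beta$ letters $b$, and avoids $\langle\tau\rangle$. The labels are as follows.

| Word | $L_\cap$ | $L_\setminus$ |
|---|---|---|
| large | 1 | 0 |
| not large, with fewer than $\alpha$ letters $a$ | 0 | 0 |
| defective | 0 | 1 |
| code word for the assignment $\sigma$ | $\varphi(\sigma)$ | $\neg\varphi(\sigma)$ |
| any other word | 1 | 0 |

For the last two rows, the projection is $\langle\tau+x\rangle$ with $x$ of sum $n$. Containment between words with exactly $\beta$ letters $b$ is coordinatewise. If such a word avoids the second group of generators, then $x$ has exactly one unit per variable.

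Thus a membership query for either language needs at most one membership query for $\varphi$. The appendix shows that contrastive queries can also be simulated in polynomial time. For an equivalence query, restrict the hypothesis to encodings of assignments, negating it in the case of $L_\setminus$. Either this restriction is equivalent to $\varphi$, or a counterexample to it gives a counterexample for the learner. So both families are DNF-hard.

*Remaining cases.* In part 1, Post's classification [15] shows that a set $B$ outside the three listed cases expresses both $\wedge$ and $\vee$ with the help of constants. Balanced trees of these expressions give formulas of polynomial size for $L_\cap$.

In part 2, view inputs as sets. Negating $f$ if necessary, assume $f(\emptyset)=0$.

If $f$ is not monotone, choose $S\subset T$ with $f(S)=1$ and $f(T)=0$. Substitute $SI(U\cup V)$ on $S$, $SI(V)$ on $T\setminus S$, and $\emptyset$ elsewhere. This gives $L_\setminus$.

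If $f$ is monotone but not a disjunction, it has a minimal true set with at least two elements. Substitute $SI(U)$ for one of them, $SI(V)$ for the others, and $\emptyset$ elsewhere. This gives $L_\cap$. ∎

## 6 Conclusions

Among Boolean combinations of five or more tests, only parities and their complements are learnable with polynomially many membership queries. For unboundedly many tests, parities have quasi-polynomial query complexity. Contrastive examples under the edit or shortlex distance do not change the classification of any set of connectives, although they give a superpolynomial saving for parities of words of equal length. Even with equivalence queries, one intersection or difference of shuffle ideals is as hard as DNF.

Two questions remain open. Theorem 2 does not cover functions of at most four variables. Those with one of the minors of Lemma 3 are hard, but we do not know the complexity of, for example, the majority of three tests. Also, Theorem 4 classifies sets of connectives rather than single functions, and we have no analogue of Theorem 2 for contrastive queries.

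## A Proofs Omitted from the Main Body

### Proof of Lemma 3

Excluding $x_1\wedge\neg x_2$ and its negation means the following.

**(S)** Every binary minor $g$ of $f$ with $g(00)=g(11)$ satisfies $g(01)=g(10)$.

*Case 1: $f$ or $\neg f$ is monotone.* Say $f$ is. Since the two ternary minors are excluded, all prime implicants and prime clauses have at most two variables.

If one variable $x$ is a prime implicant, it lies in every prime clause. Then $f$ is the disjunction of $x$ and at most one further prime implicant, so it depends on at most three variables.

Otherwise, unless $f$ is constant, the prime implicants are the edges of a graph whose minimal vertex covers have size at most 2. The neighbours of any vertex lie in a minimal cover, so all degrees are at most 2. Suppose there are five or more non-isolated vertices. Then a minimal cover consists of two non-adjacent vertices, and its complement is a minimal cover of size at least 3. This is impossible.

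*Case 2: neither is monotone.* View inputs as sets. There is an interval $[S,T]$ with $f(S)=f(T)$ on which $f$ is not constant. If the empty and full sets have equal values, take the whole cube. Otherwise, say $f(\emptyset)=0$, and take $[\emptyset,T]$ for a false set $T$ that has a true subset.

Choose a minimal such interval, and assume $f(S)=0$. Let $Q$ be a true set in it. Suppose some $R$ with $S\subsetneq R\subsetneq T$ were false. By minimality, $f$ would vanish on $[S,R]$ and $[R,T]$. Then $f(Q\cap R)=f(Q\cup R)=0$ while $f(Q)\ne f(R)$, contradicting (S).

So $f$ restricts to the not-all-equal function $\mathrm{NAE}_k$ on the $k\ge2$ variables of $A=T\setminus S$.

Next, let $g$ be a ternary minor such that one of $g(\cdot,\cdot,0)$ and $g(\cdot,\cdot,1)$ is XOR or its negation. We claim that the other is too. Property (S) is preserved by negating the output or all inputs, so assume that $g(\cdot,\cdot,0)$ is XOR.

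- If $g(111)=0$, then (S) gives $g(011)=g(100)=1$, $\;g(101)=g(010)=1$ and $g(001)=g(110)=0$.
- If $g(111)=1$, then (S), applied between $100$ and $111$, gives $g(101)=g(110)=0$. Likewise $g(011)=0$. Applied between $000$ and $101$, it then gives $g(001)=g(100)=1$.

This proves the claim. Apply it to every split of $A$ into two non-empty parts, changing the variables outside $A$ one at a time. We obtain $f=\mathrm{NAE}_k\oplus h$, where $h$ depends only on variables outside $A$.

Let $k=2$. If $h$ were not affine, it would have a non-affine binary restriction $h'$, which is symmetric by (S). The minor $x_1\oplus h'(x_1,x_2)$ would then violate (S). Hence $f$ is affine.

Let $k\ge3$. If $h$ were not constant, then $(x_1\vee x_2)\oplus x_1$ or its negation would be a minor, again violating (S). Moreover, $x_1\vee x_2\vee x_3$ is a minor of $\mathrm{NAE}_k$ for $k\ge4$. Hence $f$ depends on exactly three variables. ∎

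### Proof of Lemma 4

Both maps in (2) are non-decreasing. The *gap* between two states is their absolute difference.

**Claim.** *Let $1\le G\le T$ and $M\ge2KT^2$. To two states with gap $g_0$, apply at most $K$ successive words $z^iy$. Assume that each exponent, given the past, is uniform on $M$ consecutive non-negative integers. Stop as soon as the gap lies outside $\{1,\dots,G-1\}$.*

1. *The probability of stopping with a gap of at least $G$ is at most $(g_0+1)/G$.*
2. *Suppose that at each of $k$ fixed steps, a gap that has not stopped changes with conditional probability at least $\theta$. Then the probability of never stopping is at most $2T^2/(k\theta)$.*

*Proof.* A step changes a gap $g$ by $\Delta=\xi_{s+g}-\xi_s\in\{-1,0,1\}$, where $s$ is uniform on an interval of length $M$. By telescoping, $|\mathbb E\Delta|\le T/M$. The expected final gap is thus at most $g_0+1$, and Markov's inequality gives the first statement.

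For the second, assume $0<g_0<G$. The expected increase of $g^2$ in one step is at least $\Pr[\Delta\ne0]-2T^2/M$. Since $g^2\le T^2$ throughout, the expected number of changes is at most $T^2+1\le2T^2$. It is also at least $k\theta$ times the probability of never stopping. ∎

*The exchanged factors.* Let $\kappa=T^5$, and let

$$q=z^{i_1}y\cdots z^{i_\kappa}y$$

with independent exponents uniform in $\{1,\dots,2\kappa T^2\}$. Choose $i$ uniformly in $\{1,\dots,\kappa\}$, and put

$$r=q\,z^iq\,z^{i+1}q,\qquad r'=q\,z^{i+1}q\,z^iq.$$

This shape is borrowed from the commutation identity for locally testable languages [7]. The two words are distinct and have equal length. Let $R=T^{O(1)}$ be twice the largest possible number of factors $y,z$ in $r$. Started in state $s$, either word advances by at most $R$ and reads $\xi$ only on $[s,s+R)$. We need two properties.

**(a)** For every $\xi$ and $s$, the expected gap between $s\cdot r$ and $s\cdot r'$ is at most 5.

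Fix $q$ and let $\Phi(i)=s\cdot qz^iqz^iq$. By monotonicity, both states lie in $[\Phi(i),\Phi(i+1)]$. Each of the $3\kappa$ factors $y$ advances by 1 or 2, so $\Phi(\kappa+1)-\Phi(1)\le2\kappa+3\kappa$. Averaging over $i$ proves (a).

**(b)** If $\xi$ is periodic with least period $G\le T$, then $\Pr[s\cdot r\ne s\cdot r']\le4/T$.

For $0<g<G$, some residue $t$ modulo $G$ has $\xi_t\ne\xi_{t+g}$. Each step of $q$ therefore changes such a gap with probability at least $1/(2T)$. The gaps $0$ and $G$ never change. By the Claim, $0\cdot q\equiv g\cdot q\pmod G$ except with probability $4/T^2$.

So with probability at least $1-4/T$, the word $q$ sends all states into one residue class. On this class, $z^iq$ and $z^{i+1}q$ act as translations, and hence commute. This proves (b).

*The full words.* Put $\delta=1/(RT)$, $K=RT^5$ and $M=6RKT^2$. Choose $j$ uniformly in $\{1,\dots,K\}$, and independent offsets $o_j,\dots,o_K$ uniformly in $\{0,\dots,M-1\}$. Define

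$$p=z^{2jM+o_j}\;r\prod_{l=j+1}^{K}\bigl(z^{2M+o_l-o_{l-1}}y\bigr),$$

and define $p'$ in the same way with $r'$ in place of $r$. Their common length is $T^{O(1)}$.

Fix $\xi$ and $c$. The $l$th *window* is $J_l=[c+2lM,\;c+2lM+M)$. Call it *rough* if, for every $g\in\{1,\dots,T\}$, more than $\delta M$ of its elements $t$ satisfy $\xi_t\ne\xi_{t+g}$. The words $r$ and $r'$ start in a state $s$ that is uniform in $J_j$. There are three cases.

**Case 1: $J_j$ is not rough.** Let $g$ witness this. Except with probability $\delta R+R/M\le2/T$, we have $\xi_t=\xi_{t+g}$ for all $t\in[s,s+R)$. On this range, $\xi$ then agrees with a sequence of period $g$. Since $r$ and $r'$ are independent of $s$, property (b) applies. The final states differ with probability at most $6/T$.

**Case 2: $J_j$ is rough, and at least $K/T$ rough windows follow it.** Given the past, the lower of the two states just before the last factor of the $l$th term of the product is uniform on $J_l+e$, for some $0\le e\le R+2K$. If $J_l$ is rough, any gap in $\{1,\dots,T-1\}$ therefore changes with probability at least

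$$\delta-(R+2K)/M\ge\delta/2.$$

Apply the Claim with $G=T$. By (a), the process stops at a gap of at least $T$ with probability at most $6/T$. It never stops with probability at most

$$\frac{2T^2}{(K/T)(\delta/2)}=\frac4T.$$

Otherwise the two states merge. So the final states differ with probability at most $10/T$.

**Case 3: $J_j$ is one of the last $K/T$ rough windows.** This has probability at most $1/T$.

In total, $\Pr[c\cdot p\ne c\cdot p']\le11/T$. ∎

### Simulating Contrastive Queries in Theorem 5

The encoding in Theorem 5 adapts the slice-function idea of [6]. The prefix $ababb$ and the suffix $bbaba$ are there to make contrastive examples easy to simulate.

Fix $L\in\{L_\cap,L_\setminus\}$. Three sets do not depend on $\varphi$: the code words, the positive non-code words, and the negative non-code words. Each has a DFA of size polynomial in $n$, which stores the counts of $a$ and $b$ up to $\alpha+1$ and $\beta+1$, together with a constant number of flags. Large words and defective words are non-code words of opposite labels.

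*Edit distance.* Let $x_1$ be at distance one from a code word. It has at least $\alpha$ letters $a$ or at least $\beta$ letters $b$, so one insertion makes it large. It is also within distance one of a defective word, as the following table shows. In the last three rows, one of the ends $ababb$ and $bbaba$ of the projection is untouched, and by symmetry we assume that it is the first.

| Change to the projection | Edit giving a defective word |
|---|---|
| none | delete a $b$ |
| a $b$ deleted | none needed |
| an $a$ deleted | replace a $b$ by $a$ |
| a $b$ replaced by $a$ | delete an $a$ |
| an $a$ inserted | delete the first $a$ |
| a $b$ inserted | delete the first $b$ |
| an $a$ replaced by $b$ | replace the first $b$ by $a$ |

As in Theorem 4, it follows that every code word other than the query $w$ is at least as far from $w$ as some non-code word of either label. We determine the label of $w$ with at most one query to $\varphi$, and return a closest non-code word of the opposite label. A closest word in the language of a given DFA can be computed in polynomial time [19].

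*Shortlex distance.* We first show how to determine which labels occur in a cylinder $q\Sigma^j$. The DFAs tell us which labels occur among its non-code words, and they find a code word in it if there is one.

Suppose some code word in the cylinder has the final two letters $ba$ of its projection outside $q$. Replacing them by $ab$ gives a defective word, and replacing them by $aa$ gives a large word. Both labels then occur among the non-code words. Otherwise, all code words in the cylinder have the same projection, and one query to $\varphi$ determines their label.

The words of length $|w|$ on either side of $w$ form $O(|w|)$ cylinders. Testing these in order and descending letter by letter finds the nearest word of the opposite label on each side. If neither side has one, we test the sets $\Sigma^j$ in order of increasing $\bigl|j-|w|\bigr|$. This ends after polynomially many steps, because both labels occur at length $\alpha+\beta$. ∎
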